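# Chains of Ties Govern Smoothed Elicitation Complexity and Approximate Γ-calibration for All Discrete Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration asks that a model's predictions agree with the outcomes observed when those predictions are made. With many classes, it is cheaper to calibrate a low-dimensional *property* of the outcome distribution than the distribution itself. Finocchiaro, Ganson, and Khurana take this route for *strongly orderable* discrete tasks, using a scalar Lipschitz property as an intermediary, and ask about higher dimensions. We treat every finite loss. Let $h$ be the length of the longest chain of sets of optimal reports. We show that the least dimension of a Lipschitz elicitable property whose approximate calibration controls the discrete decision lies between $h$ and $2h$, and that every value in this range occurs. The optimal number of bins of width $\eta$ is $\Theta(\eta^{-h})$. We also strengthen their discretization theorem by removing its smoothness assumption on the data and its non-vanishing error term. The resulting dependence on calibration error and margin is optimal.

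## 1 Introduction

A probabilistic predictor is *calibrated* if, given its prediction, the label has the predicted distribution. Checking this requires binning the predictions, and with $n$ classes the number of bins is exponential in $n$. Noarov and Roth [14] and Gneiting and Resin [9] instead study *$\Gamma$-calibration*, in which the model predicts only a property $\Gamma$ of the distribution.

Many properties of interest are discrete, so a prediction cannot be slightly wrong. Finocchiaro, Ganson, and Khurana [7] address this by predicting a Lipschitz property $\Gamma$ and recovering the discrete property $\gamma$ through a link $\psi$. They construct a scalar $\Gamma$ whenever $\gamma$ is strongly orderable. For a predictor $g$ with $\Gamma$-calibration error $\epsilon$, their discretization theorem bounds the probability that $\psi\circ g$ is miscalibrated by

$$\Pr[\delta(g(X))<t]+\frac{\epsilon+KC\,\mathbf{diam}(\gamma,\psi)}{t}\qquad\text{for all }t>0. \tag{1}$$

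Here $\delta$ is the distance to a decision boundary, $K$ is the Lipschitz constant of $\Gamma$, and $\mathbf{diam}(\gamma,\psi)$ is the largest width of a cell of $\psi$. The conditional label distribution is assumed to be $C$-Lipschitz in the prediction.

This result has three limitations. Strong orderability excludes the mode, rankings, and the median. The assumption on the data is hard to check. Finally, the bound does not vanish with $\epsilon$.

We remove all three. In Section 3, we construct a smoothed property for an arbitrary finite loss. Its dimension is optimal within a factor of two, and its number of bins has the optimal exponent (Theorem 1). In Section 4.1, we identify exactly which smoothed properties turn small calibration error into good decisions. In Section 4.2, we replace the numerator in (1) by a constant multiple of $\epsilon$, in any dimension and for any data distribution (Theorem 2).

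## 2 Background and related work

Labels lie in a set $\mathcal Y$ of size $n$, and $\Delta$ is the simplex over $\mathcal Y$ with the $L_1$ norm. We fix any norm $\|\cdot\|$ on $\mathbb R^d$. A discrete loss $\ell:\mathcal R\times\mathcal Y\to[0,1]$ has $m=|\mathcal R|\ge2$ reports with loss vectors $\ell_r$. Its *discrete property* and *regrets* are

$$\gamma(p)=\arg\min_r\langle\ell_r,p\rangle\subseteq\mathcal R,\qquad \rho_r(p)=\langle\ell_r,p\rangle-\min_s\langle\ell_s,p\rangle .$$

As in [11], we assume that each report is the unique minimizer for some $p$.

### 2.1 Properties, refinement, embeddings

A loss $L:\mathbb R^d\times\mathcal Y\to\mathbb R_+$ *elicits* $\Gamma:\Delta\to\mathbb R^d$ if $\Gamma(p)$ is the unique minimizer of $\mathbb E_{Y\sim p}L(\cdot,Y)$ for all $p$. Elicitable properties have convex level sets.

**Definition 1 (Refinement, complexity).** The property $\Gamma$ *refines* $\gamma$ if some link $\psi:\mathbb R^d\to\mathcal R$ satisfies $\psi(\Gamma(p))\in\gamma(p)$ for all $p$. It *strongly refines* $\gamma$ if $\Gamma(p)=\Gamma(q)$ implies $\gamma(p)=\gamma(q)$. We write $\mathrm{elic}(\gamma)$ for the least dimension of a Lipschitz elicitable refinement, and $\mathrm{elic}^*(\gamma)$ for that of a Lipschitz elicitable strong refinement.

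Clearly $\mathrm{elic}(\gamma)\le\mathrm{elic}^*(\gamma)$. Strong refinement is the *strong indirect elicitation* of Khurana et al. [11], and Proposition 6 shows that it is the notion approximate calibration requires. Earlier lower bounds on the dimension of discrete tasks assume a convex surrogate [6, 15] or an identifiable property [8]. Definition 1 assumes neither.

**Definition 2 (Tie complex).** A *tie set* is a member of $\mathcal T=\{\gamma(p):p\in\Delta\}$. The *rank* $\mathrm{rk}(S)$ is the largest $j$ for which there is a chain of tie sets $S_0\subsetneq\dots\subsetneq S_j=S$. The *height* $h\ge1$ is the largest rank. The *tie complex* is the $h$-dimensional simplicial complex

$$\mathcal O=\{\text{probability vectors } w \text{ on }\mathcal T:\ \mathrm{supp}(w)\text{ is a chain}\}.$$

We write $\mathrm{emb}(\gamma)$ for the least $d$ such that $\mathcal O$ has a piecewise linear (PL) embedding in $\mathbb R^d$.

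For each $S\in\mathcal T$, fix $p_S$ with $\gamma(p_S)=S$. Linearity of expected loss gives

$$\gamma(p)\cap\gamma(q)\ne\emptyset\implies\gamma((1-s)p+sq)=\gamma(p)\cap\gamma(q)\quad\text{for }0<s<1. \tag{2}$$

Thus a nonempty set $A$ contained in some tie set is contained in a smallest one, denoted $\mathrm{cl}(A)$.

In this language, $\gamma$ is *strongly orderable* if the reports can be listed so that the tie sets are the singletons and the consecutive pairs. We call $\gamma$ *generic* if every nonempty subset of a tie set is a tie set. Almost every loss matrix is generic once its never-optimal reports are deleted (Appendix A.6).

We use the Borsuk–Ulam theorem and two other topological results.

- **Poincaré–Bohl theorem.** Let $B\subset\mathbb R^k$ be a convex body and $F:B\to\mathbb R^k$ continuous. If $c\in\mathrm{int}\,B$ lies on no segment $[z,F(z)]$ with $z\in\partial B$, then $c\in F(B)$.
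- **Haefliger–Weber theorem [18].** Let $N$ be a finite $k$-dimensional simplicial complex, and let $2d\ge3(k+1)$. If some continuous map $N\to\mathbb R^d$ sends disjoint faces to disjoint sets, then $N$ has a PL embedding in $\mathbb R^d$.

### 2.2 Calibration in multiclass settings

We follow the framework of [4, 7]. For a predictor $g:\mathcal X\to\mathbb R^d$ and a link $\psi$, let $Q$ be the conditional distribution of $Y$ given $g(X)$. Let $q_r=\mathbb E[Q\mid\psi(g(X))=r]$ be the distribution of $Y$ given the decision $r$.

**Definition 3 (Calibration errors).** The predictor $g$ is *$\epsilon$-approximately $\Gamma$-calibrated* if $\mathbb E\|\Gamma(Q)-g(X)\|\le\epsilon$. The *discrete miscalibration* and *decision regret* are

$$\mathrm{Mis}=\Pr\big[\gamma(q_{\psi(g(X))})\ne\{\psi(g(X))\}\big],\qquad \mathrm{Reg}=\mathbb E\,\rho_{\psi(g(X))}(Q).$$

Counting ties as miscalibration only strengthens our upper bounds. The regret is the excess loss of $\psi\circ g$ over the best post-processing of $g$. The *margin* of a prediction $u$ is

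$$\delta(u)=\mathrm{dist}\big(u,\{\Gamma(p):\gamma(p)\ne\{\psi(u)\}\}\big).$$

In the scalar setting of [7], this is the distance to the nearest boundary value.

Our goal is to find a property $\Gamma$ of small dimension for which $\epsilon$ controls both $\mathrm{Mis}$ and $\mathrm{Reg}$.

## 3 Characterizing $d$-dimensional Lipschitz elicitable properties

We first turn any embedding of the tie complex into a smoothed property, and then show that little can be gained by any other construction. The propositions of this section are proved in Appendix A.

**Motivating example.** Consider classification with $n\ge3$ labels and an option $\bot$ to abstain at cost $1/3$. The tie sets are $\{\bot\}$, $\{y\}$, and $\{\bot,y\}$ for $y\in\mathcal Y$. This property is not orderable, so the algorithms of [7] do not apply. Its tie complex is a star with $n$ legs, which embeds in the plane. Our results give $\mathrm{elic}^*(\gamma)=2$, with $O(1/\eta)$ bins of width $\eta$, for every such $n$.

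### 3.1 Algorithm from ties

We smooth the discrete problem by optimizing over mixtures with a quadratic penalty, as in Nesterov smoothing [13] and sparsemax [12]; see also [3]. The new feature is that we mix *tie sets*, with penalties that are geometrically separated by rank. This forces the optimal mixture onto a chain.

Let $\bar\ell_S$ and $\bar\rho_S$ be the averages of $\ell_r$ and $\rho_r$ over $r\in S$.

> **Algorithm 1: Smooth ties.** The input is $\ell$ and a PL embedding $\iota:\mathcal O\to\mathbb R^d$.
>
> 1. Let $a$ be the least positive value of any $\bar\rho_S$ at a vertex of any cell $\{p:r\in\gamma(p)\}$. Set $\theta=a/(4m)$.
> 2. With $z_j(w)=\sum_{\mathrm{rk}(S)\le j}w_S$, set
> $$L_0(w,y)=\sum_{S\in\mathcal T}w_S\,\bar\ell_S(y)+\frac12\sum_{j=0}^h\theta^{h-j}z_j(w)^2 .$$
> 3. Scale $\iota$ so that $\|\iota(w)-\iota(w')\|\ge\|w-w'\|_1$ on $\mathcal O$.
> 4. Set $L(u,y)=\min_{w\in\mathcal O}\{L_0(w,y)+3\|u-\iota(w)\|\}+4\,\mathrm{dist}(u,\iota(\mathcal O))$.
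> 5. Let $\iota(w_u)$ be a point of $\iota(\mathcal O)$ nearest to $u$. Let $\psi(u)$ be a report in the smallest set of $\mathrm{supp}(w_u)$. Make both choices lexicographically.
> 6. Return $L,\psi$.

Step 3 is possible because $\iota^{-1}$ is a PL map on a compact polyhedron, and so is Lipschitz.

**Proposition 1.** For every discrete property $\gamma$, the loss returned by Algorithm 1 elicits a Lipschitz property $\Gamma:\Delta\to\iota(\mathcal O)$ that strongly refines $\gamma$. Moreover,

$$\rho_{\psi(u)}(p)\le\|u-\Gamma(p)\|\qquad\text{for all }u\in\mathbb R^d,\ p\in\Delta .$$

A general $h$-dimensional complex can require $2h+1$ dimensions. Tie complexes require fewer.

**Proposition 2.** Every discrete property satisfies $\mathrm{emb}(\gamma)\le2h$.

### 3.2 Lower bounds from topology

In the next two propositions, $\Gamma:\Delta\to\mathbb R^d$ is continuous. We assume either that $\Gamma$ strongly refines $\gamma$, or that $\gamma$ is generic and $\Gamma$ refines it. Let $N_\Gamma(\eta)$ be the least number of bins of diameter $\eta$ that cover $\Gamma(\Delta)$.

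**Proposition 3.** We have $\mathrm{emb}(\gamma)\le\max\{d,\lceil3(h+1)/2\rceil\}$.

**Proposition 4.** If $\Gamma$ has convex level sets, then $N_\Gamma(\eta)=\Omega(\eta^{-h})$ as $\eta\to0$, and $d\ge h$.

An $h$-dimensional compact polyhedron is covered by $O(\eta^{-h})$ bins. Propositions 1–4 therefore give our characterization.

**Theorem 1 (Smoothed elicitation complexity).** Let $\gamma$ be any discrete property, with height $h$.

1. We have $h\le\mathrm{elic}^*(\gamma)\le\mathrm{emb}(\gamma)\le2h$.
2. If $\mathrm{emb}(\gamma)>\lceil3(h+1)/2\rceil$, then $\mathrm{elic}^*(\gamma)=\mathrm{emb}(\gamma)$.
3. Every Lipschitz elicitable strong refinement, in any dimension, needs $\Omega(\eta^{-h})$ bins. The one from Algorithm 1 needs $O(\eta^{-h})$.

If $\gamma$ is generic, all three statements also hold for ordinary refinement and $\mathrm{elic}(\gamma)$.

The next result shows that the factor of two and the genericity assumption are both needed. It also gives a converse to the scalar constructions of [7].

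**Proposition 5.**

1. For all integers $1\le h\le d\le2h$, some $\gamma$ of height $h$ has $\mathrm{elic}(\gamma)=\mathrm{elic}^*(\gamma)=d$.
2. We have $\mathrm{elic}^*(\gamma)=1$ if and only if $\gamma$ is strongly orderable.
3. The median on $n$ ordered labels has $\mathrm{elic}(\gamma)=\lfloor\log_2n\rfloor$ and $\mathrm{elic}^*(\gamma)=n-1$.

The median is orderable, so orderability alone gives no constant bound on Lipschitz elicitation complexity.

## 4 Application to Γ-calibration

### 4.1 Relationship between Γ-calibration and decision regret

Call $\omega:\mathbb R_+\to\mathbb R_+$ a *modulus* if it is continuous, concave, nondecreasing, and zero at zero. A link $\psi$ *has modulus $\omega$* if

$$\rho_{\psi(u)}(p)\le\omega(\|u-\Gamma(p)\|)\qquad\text{for all }u,p. \tag{3}$$

By Proposition 1, the link of Algorithm 1 has modulus $\omega(s)=s$.

**Proposition 6.** Let $\Gamma$ be continuous. A link has modulus $\omega$ if and only if $\mathrm{Reg}\le\omega(\epsilon)$ for every data distribution, every $\epsilon$, and every $\epsilon$-approximately $\Gamma$-calibrated predictor. A link with some modulus exists if and only if $\Gamma$ strongly refines $\gamma$.

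*Proof.* Inequality (3) gives the regret bound by Jensen's inequality. Conversely, the regret bound for the constant predictor $u$ with $Y\sim p$ is (3).

Suppose that $\Gamma$ strongly refines $\gamma$. Let $\psi(u)$ be the first report that is optimal at some $q$ minimizing $\|u-\Gamma(q)\|$. Such a $q$ satisfies $\|\Gamma(q)-\Gamma(p)\|\le2\|u-\Gamma(p)\|$ for all $p$. Hence (3) holds with the bounded function

$$\omega_0(s)=\sup\{\rho_r(p):r\in\gamma(q),\ \|\Gamma(p)-\Gamma(q)\|\le2s\}.$$

Compactness and strong refinement give $\omega_0(s)\to0$ as $s\to0$. The least concave majorant of $\omega_0$ is then a modulus.

For necessity we adapt an argument of [11]. Assume (3), and let $\Gamma(p)=\Gamma(q)$ and $r\in\gamma(q)$. By (2), there are $q^i\to q$ with $\gamma(q^i)=\{r\}$, and (3) forces $\psi(\Gamma(q^i))=r$. Then $\rho_r(p)\le\omega(\|\Gamma(q^i)-\Gamma(p)\|)\to0$, so $r\in\gamma(p)$. By symmetry, $\gamma(p)=\gamma(q)$. ∎

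Thus $\mathrm{elic}^*(\gamma)$ is exactly the least dimension of a Lipschitz elicitable property for which vanishing calibration error guarantees vanishing decision regret.

### 4.2 Γ-calibration for discrete decisions γ

The diameter term in (1) comes from bounding the distance between $Q$ and its average $q_r$. This distance need not be small, and we avoid estimating it. The advantage of a report over its competitors is concave in the distribution, so averaging cannot reduce it.

Let $\beta=\min_{r\ne s}\max_y(\ell(r,y)-\ell(s,y))$. This is positive because each report is uniquely optimal somewhere.

**Theorem 2 (Calibration bounds under discretization).** Let $\gamma$ be any discrete property, let $\Gamma:\Delta\to\mathbb R^d$ be $K$-Lipschitz, and let $\psi$ have modulus $\omega$. For every data distribution, every $\epsilon$-approximately $\Gamma$-calibrated $g$, and every $t>0$,

$$\mathrm{Mis}\le\Pr[\delta(g(X))<t]+\frac{\epsilon+(2K/\beta)\,\omega(\epsilon)}{t}.$$

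In particular, every $\gamma$ has a Lipschitz elicitable property of dimension at most $2h\le2\,\mathrm{elic}^*(\gamma)$, and a link, for which

$$\mathrm{Reg}\le\epsilon\qquad\text{and}\qquad\mathrm{Mis}\le\Pr[\delta(g(X))<t]+\Big(1+\frac{2K}\beta\Big)\frac\epsilon t .$$

*Proof.* Let $M_r(p)=\min_{s\ne r}\langle\ell_s-\ell_r,p\rangle$. This function is concave, and it is positive exactly when $\gamma(p)=\{r\}$. Its positive part is $M_r^+=M_r+\rho_r$.

Fix $u$ and $p$, and put $r=\psi(u)$. We claim that some $p'$ with $\gamma(p')\ne\{r\}$ satisfies $\|p-p'\|_1\le2M_r^+(p)/\beta$. If $M_r(p)\le0$, take $p'=p$. Otherwise let $s$ attain $M=M_r(p)$, and choose $y$ with $\ell(r,y)-\ell(s,y)\ge\beta$. Let $p'$ mix $p$ with the point mass at $y$, giving the latter weight $\mu=M/(M+\beta)$. Then $\langle\ell_s-\ell_r,p'\rangle\le(1-\mu)M-\mu\beta=0$ and $\|p-p'\|_1\le2\mu$. This proves the claim.

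Since $\delta(u)\le\|u-\Gamma(p')\|$, the claim and (3) give

$$\delta(u)\le\|u-\Gamma(p)\|+\frac{2K}\beta\Big(M_r(p)+\omega(\|u-\Gamma(p)\|)\Big). \tag{4}$$

The miscalibration event $E$ is the disjoint union of the events $E_r=\{\psi(g(X))=r\}$ with $M_r(q_r)\le0$. For each of these, Jensen's inequality gives

$$\mathbb E[M_r(Q)\mathbf 1_{E_r}]\le\Pr[E_r]\,M_r(q_r)\le0.$$

Integrating (4) over $E$, with $u=g(X)$ and $p=Q$, therefore yields

$$\mathbb E[\delta(g(X))\mathbf 1_E]\le\epsilon+(2K/\beta)\,\omega(\epsilon).$$

Markov's inequality now bounds $\Pr[E,\ \delta(g(X))\ge t]$, which proves the first statement. The second follows from Theorem 1 and Propositions 1 and 6. ∎

The margin in [7] presupposes that each decision boundary is a level set of $\Gamma$. This makes the refinement strong, so Proposition 6 and Theorem 2 apply in that setting.

To compare the two bounds, take an exactly calibrated scalar predictor with finitely many values, at least two, none on a boundary. Exact calibration forces $KC\ge1$. Since $\delta\le\mathbf{diam}(\gamma,\psi)$, the bound (1) is at least $1$ for every $t$. Theorem 2 gives $0$.

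Theorem 2 also composes with the post-processing result of [7]. If $f:\mathcal X\to\Delta$ and $g=\Gamma\circ f$ satisfy $\mathbb E\|f(X)-Q\|_1\le\epsilon$, then it applies to $g$ with $K\epsilon$ in place of $\epsilon$.

No choice of smoothed property improves the rate $\epsilon/t$.

**Proposition 7.** Let $\Gamma$ be continuous and let $\psi$ have a modulus. There is $t_0>0$ such that, whenever $0<\epsilon\le t\le t_0$, some data distribution and $\epsilon$-approximately $\Gamma$-calibrated $g$ satisfy $\delta(g(X))\ge t$ and $\mathrm{Mis}=\epsilon/t$.

*Proof.* Fix reports $r\ne s$. Let $t_0$ be the smaller of the margins of $\Gamma(p_{\{r\}})$ and $\Gamma(p_{\{s\}})$. It is positive by strong refinement and compactness.

As $p$ moves from $p_{\{r\}}$ to $p_{\{s\}}$, the distance from $\Gamma(p)$ to $\Gamma(\{M_r\le0\})$ passes through the value $t$. At that point, $u=\Gamma(p)$ has $\psi(u)=r$ and $\delta(u)=t$. Choose $q$ with $M_r(q)\le0$ and $\|u-\Gamma(q)\|=t$.

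With probability $\epsilon/t$, predict $u$ and draw $Y\sim q$. Otherwise predict $\Gamma(p_{\{s\}})$ and draw $Y\sim p_{\{s\}}$. The calibration error is $\epsilon$, and only the decision $r$ is miscalibrated. ∎

## 5 Discussion

For every finite loss, the height of the tie sets determines the bin exponent of approximate calibration exactly, and the prediction dimension within a factor of two. Passing from the smoothed prediction to a discrete decision requires no regularity of the data.

**Future work.** We do not know whether $\mathrm{elic}^*(\gamma)=\mathrm{emb}(\gamma)$ always holds, and we have not characterized $\mathrm{elic}(\gamma)$ for all non-generic losses. Algorithm 1 enumerates the tie sets, its loss is generally nonconvex on $\mathbb R^d$, and its Lipschitz constant can grow like $\theta^{-h}$. The trade-off between these costs and the dimension remains open.

**Broader impacts.** Rescaling a property rescales its calibration error. A reported value of $\epsilon$ should therefore be accompanied by the margins and the modulus of the link.

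## A Omitted proofs

### A.1 Proof of Proposition 1

We (a) prove an error bound in the style of Hoffman [10], (b) locate the minimizers of $L_0$, (c) deduce elicitation and Lipschitz continuity, and (d) bound the regret.

**(a)** For $S,S'\in\mathcal T$, we have on all of $\Delta$

$$\bar\rho_S+\bar\rho_{S'}\ge\begin{cases}a\,\bar\rho_{\mathrm{cl}(S\cup S')}&\text{if some tie set contains }S\cup S',\\ a&\text{otherwise.}\end{cases} \tag{5}$$

Both sides are affine on each cell, so it suffices to check a vertex $v$. If the left side is positive at $v$, it is at least $a$, while all regrets are at most $1$. If it is zero, then $S\cup S'\subseteq\gamma(v)$. We are then in the first case, and $\mathrm{cl}(S\cup S')\subseteq\gamma(v)$ makes the right side zero.

**(b)** Fix $p$ and write $\lambda_j=\theta^{h-j}$. Let $w$ minimize $\mathbb E_pL_0(\cdot,Y)$ over *all* probability vectors on $\mathcal T$. The objective is convex. Thus $w$ is optimal exactly when each set in its support minimizes

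$$U\mapsto\bar\rho_U(p)+\sum_{i\ge\mathrm{rk}(U)}\lambda_iz_i(w).$$

Let $S\in\mathrm{supp}(w)$ have rank $j$, and set $z_{-1}=0$. Comparing $S$ with an optimal singleton, and with sets of higher rank, gives

$$\bar\rho_S\le\sum_{i<j}\lambda_iz_i\le2\theta\lambda_jz_{j-1},\qquad\qquad \bar\rho_U\ge\lambda_jz_j\quad\text{if }\mathrm{rk}(U)>j. \tag{6}$$

We claim that *every tie set $S'$ with $\bar\rho_{S'}\le\bar\rho_S$ is contained in $S$.* Since $z_j>0$,

$$\bar\rho_S+\bar\rho_{S'}\le4\theta\lambda_jz_j<a\lambda_jz_j\le a.$$

By (5), the set $U=\mathrm{cl}(S\cup S')$ exists and has $\bar\rho_U<\lambda_jz_j$. By (6), its rank is at most $j$. As $U\supseteq S$, we get $U=S$, proving the claim.

The claim shows that any two sets in the support are nested, so $w\in\mathcal O$. It also shows that each of them contains $\gamma(p)$. The smallest one has $z_{j-1}=0$, so (6) gives it zero regret. Hence *the smallest set in the support is $\gamma(p)$.*

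**(c)** The objective is a linear function plus a strictly convex function of $z$. All minimizers therefore put the same total mass on each rank. The midpoint of two minimizers is a minimizer, so the union of their supports is a chain. A chain has at most one set of each rank, so the minimizer $w(p)$ is unique.

For a fixed chain, consider the pairs $(p,w)$ for which $w$ is supported in the chain and every member of the chain attains the minimum in (b). These conditions are linear, since $\bar\rho_S-\bar\rho_U=\langle\bar\ell_S-\bar\ell_U,\cdot\rangle$. The graph of $p\mapsto w(p)$ is thus a finite union of polytopes. The map is therefore continuous and piecewise affine on $\Delta$, and so is Lipschitz.

Each $L_0(\cdot,y)$ is $3$-Lipschitz in the $L_1$ norm. By step 3, $L(\iota(w),y)=L_0(w,y)$ on $\mathcal O$. The first term of $L$ is $3$-Lipschitz in $u$, so

$$L(u,y)\ge L_0(w_u,y)+\mathrm{dist}(u,\iota(\mathcal O)).$$

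Hence $L$ elicits the Lipschitz property $\Gamma(p)=\iota(w(p))$. By (b), this property determines $\gamma(p)$.

**(d)** Let $r=\psi(u)$, and let $\mu$ be the mass that $w(p)$ puts on sets not containing $r$. The vector $w_u$ puts no mass on these sets, so

$$\mu\le\tfrac12\|w_u-w(p)\|_1\le\tfrac12\|\iota(w_u)-\Gamma(p)\|\le\|u-\Gamma(p)\|.$$

If $\mu=1$, then $\rho_r(p)\le\mu$. Otherwise let $S$, of rank $j$, be the smallest set in $\mathrm{supp}(w(p))$ that contains $r$. Then $z_{j-1}=\mu$, and (6) gives $\rho_r(p)\le m\bar\rho_S(p)\le2m\theta\mu\le\mu$. ∎

### A.2 Proof of Proposition 2

For the induction, we allow any finite family of linear functions $f_s$ on a polytope $P$, with tie sets $\arg\min_sf_s(p)$. Property (2), ranks, and $\mathrm{cl}$ carry over.

Call a nonempty family of chains *closed* if, in each of its chains, any one member can be replaced by a different set to give another chain of the family. The next proof uses visibility from a generic point, as in line shellings [2].

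**Lemma 1.** If the height is at most $k$, there is no closed family of chains with $k+1$ members.

*Proof.* If $k=0$, the regions with a given tie set form a finite partition of $P$ into closed sets. Since $P$ is connected, there is only one tie set, and no replacement is possible.

Let $k\ge1$, and suppose that $\mathcal C$ is closed. Each of its chains has one member of each rank $0,\dots,k$.

Identify functions that agree on $P$, and choose $p_0\in P$ at which all remaining functions take distinct values. Perturbing toward $p_0$ shows that minimal tie sets are singletons. Among the singletons used by $\mathcal C$, choose $\{r\}$ with $f_r(p_0)$ largest. The set $B=\{s:f_s(p_0)<f_r(p_0)\}$ is nonempty because $\mathcal C$ is closed. On the cell $P'$ where $r$ is optimal, consider the functions

$$f'_s=\frac{f_s-f_r}{f_r(p_0)-f_s(p_0)},\qquad s\in B.$$

Their tie sets are exactly the nonempty sets $S\cap B$, where $S$ is an original tie set containing $r$. Indeed, such a set $S\cap B$ is the new tie set at any point with original tie set $S$. Conversely, let $p\in P'$ and $\mu=\min_sf'_s(p)\ge0$. At $(p+\mu p_0)/(1+\mu)$, the report $r$ is optimal, and the optimal members of $B$ are $\arg\min_sf'_s(p)$.

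For a new tie set $A$, the set $\mathrm{cl}(A\cup\{r\})$ meets $B$ in exactly $A$ and strictly contains $\{r\}$. The new height is therefore at most $k-1$.

Consider the chains $\{r\}\subsetneq S_1\subsetneq\dots\subsetneq S_k$ in $\mathcal C$. We show by induction on $i$ that all of them satisfy

$$\mathrm{cl}\big((S_i\cap B)\cup\{r\}\big)=S_i.$$

The left side is contained in $S_i$, so it suffices to show that it has rank at least $i$. For $i=1$, replacing $\{r\}$ in the chain shows that $S_1$ meets $B$, so the left side strictly contains $\{r\}$. For $i>1$, the inductive hypothesis shows that it contains both $S_{i-1}$ and a replacement for $S_{i-1}$.

Thus $S\mapsto S\cap B$ is injective on the members of these chains. The chains $S_1\cap B\subsetneq\dots\subsetneq S_k\cap B$ then form a closed family, which contradicts the lemma for $k-1$. ∎

By Lemma 1, we can delete the $h$-simplices of $\mathcal O$ one at a time, each together with a facet that lies in no other remaining $h$-simplex. What is left has dimension at most $h-1$, and it embeds in $\mathbb R^{2h}$ by general position. We restore the simplices in reverse order, following the known argument for collapsible complexes [1].

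Let $\sigma$ be the next simplex, $b$ the barycenter of its deleted facet, and $v$ the opposite vertex. The simplex meets the current complex in the union $H$ of its other facets, and it is the cone over $H$ with apex $b$. Subdivide so that the current embedding is linear on simplices. Send $b$ to a generic point $b^*\in\mathbb R^{2h}$ and extend conically.

The images of two simplices of $H$ span an affine space of dimension at most $2h-1$, which misses $b^*$. So the extension is injective on $\sigma$.

Now let $\alpha$ be the image of a simplex of $H$, and $\xi$ the image of any simplex of the current complex. If $\mathrm{aff}(\alpha\cup\xi)\ne\mathbb R^{2h}$, the cone over $\alpha$ meets $\xi$ only within $\alpha$. Otherwise it meets $\xi$ in at most one point, since both have dimension at most $h$. Hence only finitely many points of $\sigma\setminus H$ land on the old image.

For $b'\in(v,b)$ close to $v$, the cone over $H$ with apex $b'$ avoids these points. This cone is PL homeomorphic to $\sigma$ by a map fixing $H$. Restricting to it extends the embedding. ∎

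### A.3 Proof of Proposition 3

We use a device familiar from the study of nerves of covers [17]. Define $\varphi:\mathcal O\to\Delta$ by $\varphi(w)=\sum_Sw_Sp_S$. By (2), $\gamma(\varphi(w))$ is the smallest set in $\mathrm{supp}(w)$.

Suppose that $\Gamma$ strongly refines $\gamma$. Points in disjoint faces of $\mathcal O$ have different smallest sets. So $\Gamma\circ\varphi$ sends disjoint faces to disjoint sets.

Suppose instead that $\gamma$ is generic. Then $\mathcal T$ is itself a simplicial complex, and $\mathcal O$ is its barycentric subdivision. If $w$ lies in the face $S$ of $\mathcal T$, then $\psi(\Gamma(\varphi(w)))\in\gamma(\varphi(w))\subseteq S$. So $\Gamma\circ\varphi$ sends disjoint faces of $\mathcal T$ to disjoint sets.

In both cases, apply the Haefliger–Weber theorem in dimension $\max\{d,\lceil3(h+1)/2\rceil\}$. ∎

With the topological Radon theorem [5], the same map gives $d\ge h$. The bound on bins needs the convexity argument below.

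### A.4 Proof of Proposition 4

Let $\Gamma$ be continuous with convex level sets. Boundaries and interiors are relative to affine hulls.

**Lemma 2.** Let $A,\Sigma,U\subseteq\Delta$ be compact, with $A$ convex and $\Gamma(\Sigma)\subseteq\Gamma(A)\setminus\Gamma(U)$. There is a Lipschitz map $\Lambda:\Gamma(A)\to A$ such that the segment $[z,\Lambda(\Gamma(z))]$ misses $U$ for all $z\in\Sigma$.

*Proof.* For some $\zeta>0$, the set $C_z=\mathrm{conv}\{p:\|\Gamma(p)-\Gamma(z)\|\le\zeta\}$ misses $U$ for every $z\in\Sigma$. Otherwise, Carathéodory's theorem and compactness would give $z\in\Sigma$ and a point of $U$ that is a mixture of points with value $\Gamma(z)$. That point would have value $\Gamma(z)$, a contradiction.

Choose finitely many $a_i\in A$ whose values form a $\zeta/2$-net of $\Gamma(A)$. Let $\Lambda(u)$ be the average of the $a_i$ with weights proportional to $(\zeta-\|u-\Gamma(a_i)\|)_+$. These weights sum to at least $\zeta/2$, so $\Lambda$ is Lipschitz. Both $z$ and $\Lambda(\Gamma(z))$ lie in $C_z$. ∎

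Call a point $x$ of a simplex $\sigma\subseteq\Delta$ *trapped* in $\sigma$ if $\Gamma(x)\notin\Gamma(\partial\sigma)$. The point of a $0$-simplex is trapped.

**Lemma 3.** Let $x$ be trapped in a $k$-simplex $\sigma$.

1. We have $N_\Gamma(\eta)=\Omega(\eta^{-k})$ and $d\ge k$.
2. Let $v\in\Delta\setminus\mathrm{aff}\,\sigma$ and $\tau=\mathrm{conv}(\sigma\cup\{v\})$. If $\Gamma(x)\notin\Gamma(\tau\setminus\sigma)$, then some point is trapped in $\tau$.

*Proof.* For part 1, take a closed ball $U\subseteq\mathrm{int}\,\sigma$ around $x$ with $\Gamma(U)\cap\Gamma(\partial\sigma)=\emptyset$. Apply Lemma 2 with $A=\sigma$ and $\Sigma=\partial\sigma$. The Poincaré–Bohl theorem gives $U\subseteq\Lambda(\Gamma(\sigma))$. A cover of $\Gamma(\sigma)$ by sets of diameter $\eta$ thus yields a cover of the $k$-ball $U$ by sets of diameter $O(\eta)$. This proves the first bound. Since $\Gamma(\Delta)$ is bounded, $N_\Gamma(\eta)=O(\eta^{-d})$, and so $d\ge k$.

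For part 2, the set $Z=\tau\cap\Gamma^{-1}(\Gamma(x))$ is compact, convex, and contained in $\mathrm{int}\,\sigma$. It therefore misses the union $W$ of the facets of $\tau$ that contain $v$. For small $\zeta>0$, the convex body

$$B=\{z\in\tau:\mathrm{dist}(z,Z)\le\zeta\}$$

satisfies $\Gamma(B)\cap\Gamma(W)=\emptyset$. Suppose that no point of $B$ is trapped in $\tau$. Since $\partial\tau=\sigma\cup W$, we get $\Gamma(B)\subseteq\Gamma(\sigma)$.

Let $\Sigma=\{z\in\tau:\mathrm{dist}(z,Z)=\zeta\}$, so that $\partial B\subseteq\sigma\cup\Sigma$. As $\Gamma(x)\notin\Gamma(\Sigma)$, some $c\in\mathrm{int}\,B$ near $x$ has $\Gamma(c)\notin\Gamma(\Sigma)$. Note that $c\notin\sigma$.

Apply Lemma 2 with $A=\sigma$ and $U=\{c\}$. The segment $[z,\Lambda(\Gamma(z))]$ misses $c$ when $z\in\Sigma$. It also misses $c$ when $z\in\sigma$, since it stays in $\sigma$. The Poincaré–Bohl theorem gives $c\in\Lambda(\Gamma(B))\subseteq\sigma$, a contradiction. ∎

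For a *decreasing* chain of tie sets $S_0\supsetneq S_1\supsetneq\cdots$, let $\sigma_j=\mathrm{conv}\{p_{S_0},\dots,p_{S_j}\}$. The reports in $S_j$ have equal expected loss on $\mathrm{aff}\,\sigma_j$ but not at $p_{S_{j+1}}$. So each $\sigma_j$ is a $j$-simplex. By (2), we have $\gamma=S_j$ on $\sigma_j\setminus\sigma_{j-1}$.

Suppose that $x_j$ is trapped in $\sigma_j$, so that $\gamma(x_j)=S_j$. Lemma 3 then gives a point $x_{j+1}$ trapped in $\sigma_{j+1}$, provided that

$$\Gamma\text{ strongly refines }\gamma,\qquad\text{or}\qquad\Gamma\text{ refines }\gamma\text{ through }\psi\text{ and }\psi(\Gamma(x_j))\notin S_{j+1}. \tag{7}$$

Under strong refinement, use any longest chain. For generic $\gamma$, start from a tie set of size $h+1$ and put $S_{j+1}=S_j\setminus\{\psi(\Gamma(x_j))\}$. In both cases we reach a point trapped in an $h$-simplex, and part 1 of Lemma 3 completes the proof. ∎

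### A.5 Proof of Proposition 5

**Part 1.** Take $d-h$ copies of the motivating example with three labels, and $2h-d$ copies of binary classification. Labels and reports are tuples, and the loss is the average of the $h$ task losses. The tie sets are the products of the tasks' tie sets, so the height is $h$.

Apply Algorithm 1 to each marginal, in dimension $2$ or $1$ respectively, and add the losses. This gives $\mathrm{elic}^*(\gamma)\le2(d-h)+(2h-d)=d$.

For the lower bound, identify each binary simplex with $[-1,1]$. Identify each triangle with a disk, so that arc length on its boundary is proportional to angle. In every factor, antipodal boundary points have no common optimal report. This is clear for the intervals. On a triangle with unit sides, a label is optimal only within distance $1/3$ of its vertex. Abstention is optimal only on the middle third of an edge, whose antipodal arc lies within distance $1/6$ of a vertex.

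The product of these factors is a centrally symmetric body in $\mathbb R^d$ that parametrizes product distributions. Antipodal points on its boundary have no common optimal report, so every refinement separates them. By the Borsuk–Ulam theorem, no continuous map to $\mathbb R^{d-1}$ does so.

**Part 2.** If $\gamma$ is strongly orderable, then $\mathcal O$ is a path and Theorem 1 applies.

Conversely, let $\Gamma$ witness $\mathrm{elic}^*(\gamma)=1$. Then $h=1$. By (2), the sets $I_S=\Gamma(\{p:\gamma(p)=S\})$ are intervals, and they partition $\Gamma(\Delta)$. For a singleton $S$, the interval $I_S$ is relatively open, since its complement is compact. Every other $S$ is maximal, so $I_S$ is compact. The two kinds therefore alternate along the line.

If $r\in S$, then (2) puts $I_S$ in the closure of $I_{\{r\}}$. So each non-singleton $S$ consists exactly of the reports of its two neighboring intervals. This is strong orderability.

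**Part 3.** The median is elicited by $\ell(r,y)=|r-y|/n$. Its tie sets are the integer intervals, where $[i,j]$ arises from equal masses at $i$ and $j$. Thus $h=n-1$. Squared loss elicits the whole distribution in dimension $n-1$, so $\mathrm{elic}^*(\gamma)=n-1$.

For the lower bound on $\mathrm{elic}(\gamma)$, use (7) with $S_0=[1,n]$. Let $S_{j+1}$ be the longer interval left after deleting $\psi(\Gamma(x_j))$ from $S_j$. Then $|S_{j+1}|\ge\lfloor|S_j|/2\rfloor$, so we can take $\lfloor\log_2n\rfloor$ steps. Lemma 3 gives the bound.

For the upper bound, we smooth a binary search. Let $f(x,z)=x^3(3+z^2)$ on $[0,\frac12]\times[0,1]$. This function is nondecreasing in each argument and at most $\frac12$. For $x>0$, we have $f_{xx}>0$, and the Hessian determinant is $12x^4(3-2z^2)>0$. So $f$ is convex, and it is strictly convex on every segment not contained in $\{x=0\}$.

For an interval $I$ with $|I|<2^{k+1}$, we define $\Gamma_I:\Delta\to\mathbb R^k$ and $G_I:\Delta\to[0,1]$ by recursion on $k$. Both are zero if $k=0$ or $I=\emptyset$. Otherwise choose $r\in I$ so that the parts $I^-$ and $I^+$ below and above $r$ each have size less than $2^k$. Put

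$$x^-=\big(\Pr_p[Y<r]-\tfrac12\big)_+,\qquad x^+=\big(\Pr_p[Y>r]-\tfrac12\big)_+,$$

$$\Gamma_I=\big(x^+-x^-,\ x^-\Gamma_{I^-}+x^+\Gamma_{I^+}\big),\qquad G_I=f(x^-,G_{I^-})+f(x^+,G_{I^+}).$$

By induction, $\Gamma_I$ is Lipschitz, and $G_I$ is convex and continuously differentiable.

At most one of $x^\pm$ is positive. So $\Gamma_I$ determines both numbers, and it determines $\Gamma_{I^\pm}$ on the side where $x^\pm>0$. If both vanish, then $r$ is a median. Otherwise all medians lie on the positive side. Hence $\Gamma_{[1,n]}$ refines the median, with $k=\lfloor\log_2n\rfloor$. By induction and the chain rule, $\Gamma_I(p)$ also determines $G_I(p)$ and $\nabla G_I(p)$.

We next show that $\Gamma_I(p)=\Gamma_I(q)$ whenever $G_I$ is affine on $[p,q]$. In that case, each convex summand $f(x,G')$ is affine there. Let $c$ be the midpoint, and let bars denote averages over the two endpoints. Equality must hold throughout

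$$f(x(c),G'(c))\le f(\bar x,\bar G')\le\overline{f(x,G')}.$$

Unless $x(p)=x(q)=0$, the second equality forces $(x,G')$ to agree at $p$ and $q$. The first then forces $G'(c)=\bar G'$, so $G'$ is affine on $[p,q]$. The claim follows by induction.

Finally, write $\Gamma=\Gamma_{[1,n]}$ and $G=G_{[1,n]}$, and let $T_p$ be the affine tangent to $G$ at $p$. Since $G$ is convex, $T_p$ depends only on $\nabla G(p)$, and hence only on $\Gamma(p)$. Following Savage [16], set

$$L(\Gamma(p),y)=b-T_p(\mathbf 1_y),\qquad b=\max_{p,y}|T_p(\mathbf 1_y)|,$$

and set $L=2b+1$ outside $\Gamma(\Delta)$. Then $\mathbb E_qL(\Gamma(p),Y)=b-T_p(q)\ge b-G(q)$, with equality at $p=q$. Any case of equality makes $G$ affine on $[p,q]$, so that $\Gamma(p)=\Gamma(q)$. Thus $L$ elicits $\Gamma$. ∎

### A.6 Almost every loss is generic

For almost every $\ell$ and every $r$, all square submatrices of the matrix with rows $\ell_s-\ell_r$, $s\ne r$, are nonsingular. Suppose that $r\in S=\gamma(p)$. The rows indexed by $S\setminus\{r\}$, restricted to $\mathrm{supp}(p)$, annihilate $p$. There are therefore fewer than $|\mathrm{supp}(p)|$ of them, and they are linearly independent. We can thus perturb $p$ within its support to give these loss differences any sufficiently small prescribed values. After renormalizing, this realizes every nonempty subset of $S$ as a tie set. ∎
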